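# Exact Unlearning in Topic Modeling with Optimal Deletion Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Requests to remove training data raise a quantitative question: how many examples can a model forget and still be accurate? For separable topic models with $r$ topics, $n$ words and $m$ documents, Wei, Malladi, Arora and Sanyal showed that $\tilde\Omega(m/(r^2\sqrt{nr}))$ documents can be approximately unlearned. We show that the optimal deletion capacity is $\Theta(m/r)$. We also determine its dependence on the accuracy, the anchor probability, the condition number and the topic imbalance, up to a constant factor. First, we give a deterministic algorithm that attains this capacity and unlearns exactly, with storage and deletion time that depend only logarithmically on $n$ and $m$. Second, we prove that no $(\epsilon,\delta)$-unlearning algorithm with $\epsilon\le1$ and $\delta\le0.1$ does better, even if it keeps the whole corpus. Finally, we remove the dependence on $n$ from the capacity of fine-tuned models. When a task specifies its topics by anchor words, we remove the dependence on $r$ as well.

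## 1 Introduction

A pre-trained model often outlives the permission to use parts of its training data. Machine unlearning (Cao & Yang, 2015) seeks to update the model as if those parts had never been collected. Since deletion requests need not be a representative sample, honoring too many of them destroys accuracy. The number that can be honored safely is the *deletion capacity* (Sekhari et al., 2021).

For smooth strongly convex losses this trade-off is now nearly settled (Regehr et al., 2026). Much less is known about pre-training, where the goal is to recover latent structure. Wei et al. (2024) opened this direction with topic models, and to our knowledge their guarantee is still the best available. They update the anchor-word learner of Arora et al. (2013) with a Newton step and hide the remaining discrepancy with Gaussian noise.

Their bound has two sources of loss. The noise costs a factor of $\sqrt{nr}$. This can be avoided, at the price of time quadratic in $n$, by subtracting the deleted documents from the co-occurrence matrix and rerunning the learner. The second loss comes from the learner: its perturbation analysis covers only $O(m/r^2)$ deletions, with or without noise. *We design a more robust learner, and prove that its deletion capacity is the best possible.*

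### 1.1 Overview of Results

Let $p$ be the anchor probability, $\gamma$ the condition number and $a$ the topic imbalance (Section 2). Let $\alpha$ be the target entrywise error in the topic matrix.

**Main Result 1** (Informal version of Theorems 1 and 2). The optimal deletion capacity of separable topic models is
$$\Theta\left(\frac{\alpha\gamma p^2}{ar}\cdot m\right).$$
It is attained by an exact, polynomial-time unlearning algorithm.

| | Guarantee | Deletion capacity | Numbers stored | Time to delete $m_U$ documents |
|---|---|---|---|---|
| Wei et al., Theorem 2 | $(\epsilon,\delta)$ | $\tilde\Omega\big(m/(r^2\sqrt{nr})\big)$ | $O(n^2)$ | $O(m_U+nr^2)$ |
| Theorem 1 | exact | $\Omega(m/r)$ | $O(r^2)$ | $\tilde O(m_U+\mathrm{poly}(r))$ |
| Theorem 2 | $(\epsilon,\delta)$ | $O(m/r)$ | unrestricted | unrestricted |

*Table 1: Comparison with $\alpha,p,\gamma,a,\epsilon,\delta$ held constant.*

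For a downstream task whose relevant topics each have probability at least $q$, Wei et al. obtain capacity $\tilde\Omega(mq/(r\sqrt{nr}))$.

**Main Result 2** (Informal version of Corollary 1 and Theorem 3). A head-tuned classifier can exactly unlearn $\Omega(m/r^{3/2})$ pre-training documents. If the task supplies an anchor word for each relevant topic, the optimal capacity for recovering those topics is $\Theta(\alpha\gamma p^2q\,m)$, however many other topics the corpus contains.

## 2 Topic Models

### 2.1 Problem Description

The topic matrix $A\in\mathbb R^{n\times r}$ has columns $A_1,\dots,A_r$ in the probability simplex $\Delta_n$. A document is generated by drawing $W\in\Delta_r$ from a distribution $\mathcal D$, and then drawing $L$ independent words from $AW$. The length $L\ge2$ is a constant; Wei et al. take $L=2$. Define
$$\pi=\mathbb E[W],\quad R=\mathbb E[WW^\top],\quad \bar R=\mathrm{diag}(\pi)^{-1}R,\quad Q=ARA^\top,\quad f=Q\mathbf 1=A\pi .$$
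We use the three parameters of Arora, Ge & Moitra (2012), with $p,\gamma\in(0,1]$ and $a\ge1$.

**Assumption 1** (Separability). Each topic $k$ has an anchor word $s_k$, meaning that $A_{s_kk}\ge p$ and $A_{s_kl}=0$ for $l\ne k$.

**Assumption 2** ($\ell_1$ condition number). All $\pi_k$ are positive, and $\|x^\top\bar R\|_1\ge\gamma\|x\|_1$ for all $x$. In particular, each row of $\bar R^{-1}$ has $\ell_1$ norm at most $1/\gamma$.

**Assumption 3** (Imbalance). We have $\pi_k/\pi_l\le a$ for all $k,l$. In particular, $\pi_k\ge1/(ar)$.

Let $\mathcal M$ be the class of models satisfying Assumptions 1–3. Algorithms know $n,r$ and the bounds $p,\gamma,a$. We measure error up to a permutation $\tau$ of the topics:
$$h(\hat A)=\min_\tau\max_k\|\hat A_{\tau(k)}-A_k\|_\infty,\qquad h_{\rm TV}(\hat A)=\min_\tau\max_k\tfrac12\|\hat A_{\tau(k)}-A_k\|_1 .$$
The first is the loss of Wei et al. For any topic matrix $\hat A$ we have $h\le h_{\rm TV}\le1$.

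### 2.2 Downstream Adaptation

Head tuning minimizes a differentiable loss $\ell(w;\hat A)$ over $w\in\mathbb R^r$. The loss is a function of the classifier $\hat Aw$, possibly plus a ridge penalty, and is computed on a separate labelled dataset. In Section 5 we use the following subset of the hypotheses of Wei et al. For matrices, $\|\cdot\|_\infty$ denotes the largest absolute entry.

**Assumption 4.** For every topic matrix $\hat A$, the loss $\ell(\cdot;\hat A)$ is $\lambda$-strongly convex. The minimizer $w^\star$ of $\ell(\cdot;A)$ is supported on a set $\mathbb T\subseteq[r]$ and satisfies $\|w^\star\|_2\le B$. Moreover,
$$\|\nabla\ell(w^\star;\hat A)-\nabla\ell(w^\star;A)\|_2\le L_\infty\|\hat A-A\|_\infty .$$

## 3 Unlearning

A learner $\mathcal A$ maps a corpus $S$ to a model, and statistics $T(S)$ are saved. An unlearner $\mathcal U$ receives the model, the statistics and a forget set $S_f\subseteq S$. Write $X\approx_{\epsilon,\delta}Y$ if $\Pr[X\in E]\le e^\epsilon\Pr[Y\in E]+\delta$ for all events $E$, and likewise with $X$ and $Y$ exchanged.

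**Definition 1** (Deletion capacity; Sekhari et al., 2021; Wei et al., 2024). The pair $(\mathcal A,\mathcal U)$ performs utility-preserving $(\epsilon,\delta)$-unlearning with capacity $m_U$ and accuracy $\alpha$ if the following hold for every model in the class, where $S$ consists of $m$ independent documents.

1. With probability at least $0.9$ over $S$, every $S_f\subseteq S$ with $|S_f|\le m_U$ satisfies
$$\mathcal U(S_f,\mathcal A(S),T(S))\approx_{\epsilon,\delta}\mathcal U(\emptyset,\mathcal A(S\setminus S_f),T(S\setminus S_f)).$$
2. In expectation over $S$ and the randomness of the algorithms,
$$\mathbb E\Big[\max_{|S_f|\le m_U}h\big(\mathcal U(S_f,\mathcal A(S),T(S))\big)\Big]\le\alpha .$$

The earlier papers fix $\alpha=0.01$, and we allow any $\alpha\in(0,1]$. We call unlearning *exact* if, for every corpus, both sides of condition 1 equal $\mathcal A(S\setminus S_f)$. Exact unlearning satisfies that condition with $\epsilon=\delta=0$.

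## 4 Learning and Unlearning Topic Models

**Notation.** Standard basis vectors are written $\mathbf e_i$, and a single subscript on a matrix selects a column. For a document $d=(w_1,\dots,w_L)$ and a corpus $S$, put
$$G_d=\frac1{L(L-1)}\sum_{i\ne j}\mathbf e_{w_i}\mathbf e_{w_j}^\top,\quad N^S=\sum_{d\in S}G_d,\quad b^S=N^S\mathbf 1,\quad Q^S=\frac{N^S}{|S|},\quad f^S=\frac{b^S}{|S|}.$$
The matrix $G_d$ is symmetric and nonnegative, its entries sum to one, and its mean is $Q$. The normalized columns are $\bar Q_j=Q_j/f_j$ and $\bar Q^S_j=Q^S_j/f^S_j$. We fix
$$\phi=\frac p{ar},\qquad\theta=\frac{\alpha\phi}4,\qquad\zeta=\frac\alpha{200},\qquad\xi=\frac{p\zeta}2,\qquad\rho=\frac{\alpha\gamma p}{6000}.$$

### 4.1 Learning Algorithm and Guarantees

The learner of Arora et al. (2013) selects $r$ approximate anchors and solves for the topics in terms of them. The errors in all $r$ selections can then affect each topic. We estimate each topic separately.

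Separability gives $\bar Q_{s_l}=\sum_k\bar R_{lk}A_k$, and therefore
$$A_k=\sum_l(\bar R^{-1})_{kl}\,\bar Q_{s_l},\qquad\sum_l|(\bar R^{-1})_{kl}|\le1/\gamma.\tag{1}$$
So every topic is a bounded signed combination of normalized co-occurrence columns. Conversely, a probability vector in the span of $A$ is a convex combination of topics, because its anchor coordinates are nonnegative. This last fact is due to Chan et al. (2008). Our learner builds a noise-tolerant version of the resulting simplex and looks for its vertices.

**Algorithm 1: Learning ($\mathcal A_{\rm base}$).**

1. Let $F(S)=\{j:f^S_j\ge\phi/4\}$ and $V(S)=\{i:f^S_i\ge\theta/4\}$. Merge the words outside $V(S)$, if any, into one symbol $\bot$. Call the resulting alphabet $\Sigma$, and let $\Pi:\mathbb R^n\to\mathbb R^\Sigma$ sum the merged coordinates.
2. Define the polytope
$$K=\Big\{x\in\Delta_\Sigma:\ \Big\|x-\sum_{j\in F(S)}y_j\,\Pi\bar Q^S_j\Big\|_1\le\xi\ \text{ for some $y$ with }\|y\|_1\le1/\gamma\Big\}.$$
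3. For each $j\in F(S)$, compute $\mu_j=\max_{x\in K}x_j$ and a maximizer $x^{(j)}$, using a fixed deterministic linear programming algorithm. Let $J=\{j\in F(S):\mu_j\ge p\}$. For $j\in J$, define $g_j(x)=x_j/\mu_j$.
4. For $i,j\in J$, write $i\preceq j$ if $g_i(x^{(u)})\le g_j(x^{(u)})+7\zeta$ for all $u\in J$. Call $j$ *minimal* if $i\preceq j$ implies $j\preceq i$ for every $i\in J$.
5. Scan the minimal words in increasing order. Keep $j$ unless a previously kept word $i$ has $g_i(x^{(j)})>1/2$.
6. Let $j_1,\dots,j_r$ be the kept words. Return $\hat A_k=x^{(j_k)}$, with the mass of $\bot$ divided equally among the merged words, and $\hat R_{kl}=Q^S_{j_kj_l}/(\mu_{j_k}\mu_{j_l})$.

If $K$ is empty or the number of kept words is not $r$, the algorithm returns a fixed default model. The *full-vocabulary variant* takes $V(S)=[n]$.

The next lemma is the main geometric step. Its bounds involve neither $r$ nor the size of the alphabet.

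**Lemma 1** (Vertex recovery). *Let $A$ be a $p$-separable topic matrix on an alphabet $\Sigma$, and let $0<\zeta\le1/200$. Suppose a polytope $K\subseteq\Delta_\Sigma$ satisfies:*

- *(O) every point of $K$ is within $\ell_1$ distance $p\zeta$ of the column span of $A$;*
- *(I) every column of $A$ belongs to $K$.*

*Run Steps 3–5 on any candidate set $F\subseteq\Sigma$ containing $s_1,\dots,s_r$. Then exactly $r$ words are kept, and they can be labelled so that, for all $k$ and $l$,*
$$\|x^{(j_k)}-A_k\|_1\le12\zeta,\qquad g_{j_k}(A_l)\in[0,1],\qquad\big|g_{j_k}(A_l)-\mathbb 1[k=l]\big|\le31\zeta .$$

The proof is in Appendix A.

### 4.2 Unlearning Algorithm and Guarantees

Deletions can change which words are frequent, so we save counts for slightly larger sets:
$$F^+=\{j:f^S_j\ge\phi/8\},\qquad V^+=\{i:f^S_i\ge\theta/8\}.$$
The full-vocabulary variant takes $V^+=[n]$. The statistics $T(S)$ consist of $|S|$, these two sets, the values $b^S_i$ for $i\in V^+$, and the values $N^S_{ij}$ for $(i,j)\in V^+\times F^+$.

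**Algorithm 2: Unlearning ($\mathcal U_{\rm base}$).**

1. Subtract the contribution of $S_f$ from $|S|$ and from every saved count.
2. With $S'=S\setminus S_f$, compute $F(S')$ and $V(S')$ by thresholding the updated counts.
3. Run Steps 2–6 of Algorithm 1 on the updated counts.

**Theorem 1** (Exact Unlearning on the Base Model). *There is an absolute constant $C$ such that, if*
$$m\ge\frac{C(ar)^2}{\alpha^3\gamma^2p^4},$$
*then $(\mathcal A_{\rm base},\mathcal U_{\rm base})$ performs exact utility-preserving unlearning on $\mathcal M$ with accuracy $\alpha$ and capacity*
$$m_U=\frac{\alpha\gamma p^2}{6000\,ar}\cdot m .$$
*It stores $O((ar)^2/(\alpha p^2))$ counts. It unlearns in time $\tilde O(|S_f|)+\mathrm{poly}(ar/(\alpha p),\log(mn))$.*

*If in addition $m\ge Cnar/(\alpha^2\gamma^2p^3)$, the full-vocabulary variant has the same capacity for the stronger loss $h_{\rm TV}$. It runs in polynomial time and stores $O(nar/p)$ counts.*

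In the time bound, the parameters are rationals whose bit length we suppress, and the common row of the merged words is output once. The required corpus size is, up to a constant, no larger than in Wei et al., whose requirement at accuracy $\alpha$ includes the term $(ar)^3\log n/(\alpha^3\gamma^4p^4)$.

The proof also handles much larger forget sets, provided they do not concentrate on particular words. Call $S_f$ *spread* if
$$|S_f|\le\rho m\qquad\text{and}\qquad b_j^{S_f}\le\rho\max\{b^S_j,\phi m\}\quad\text{for every word }j .$$
Since $b_j^{S_f}\le|S_f|$, every set of size at most $\rho\phi m=m_U$ is spread.

**Proposition 1.** *Under the hypotheses of Theorem 1, with probability at least $1-\alpha/2$ the following holds for all spread $S_f$ simultaneously. After relabelling, the output of $\mathcal A_{\rm base}(S\setminus S_f)$ satisfies $\|\hat A-A\|_\infty\le\alpha/2$ and $\|\hat R-R\|_\infty\le\alpha/2$. In the full-vocabulary variant, also $h_{\rm TV}(\hat A)\le\alpha/2$.*

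**Proof sketch.** Appendix B contains the full proofs.

*Indistinguishability.* Deleting at most half the corpus can at most double a word's frequency. Every count that retraining would read has therefore been saved, and the two outputs coincide.

*Utility Preservation.* A spread deletion moves each frequent normalized column by $O(\rho)$ in $\ell_1$. A combination with $\|y\|_1\le1/\gamma$ then moves by at most $\xi$. Together with (1), this gives the hypotheses of Lemma 1.

### 4.3 Optimality of the Deletion Capacity

**Theorem 2** (Matching Limit on the Deletion Capacity). *Let $r\ge3$, $n\ge r+2$, $a\ge3$ and $p,\gamma\le1/5$. Let $\delta\le0.1$ and $e^\epsilon\alpha\le1/32$. Suppose a pair $(\mathcal A,\mathcal U)$, with unrestricted time and storage, performs utility-preserving $(\epsilon,\delta)$-unlearning on $\mathcal M$ with accuracy $\alpha$ and capacity $m_U$. Then, for an absolute constant $C$,*
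$$m_U\le CL^2e^\epsilon\cdot\frac{\alpha\gamma p^2}{ar}\cdot m .$$

The hypotheses include the standard choice $\alpha=0.01$, $\epsilon\le1$.

**Proof sketch.** We take two rare topics that differ only in their anchors and appear together in nearly equal proportions. The direction separating them contributes only $O(\gamma p^2/(ar))$ to the distribution of a document. We tilt this direction by a relative amount $t$ toward the anchor of a third topic. To keep that word an anchor, the first two topics must move by $\Omega(t)$. Yet the corpora of the two models can be made identical by $O(t\gamma p^2m/(ar))$ deletions from each. Appendix C gives the construction.

## 5 Unlearning with respect to a Downstream Task

Throughout this section, $\Lambda=\max\{1,B+L_\infty/\lambda\}$, and the loss of a classifier is $\|\hat A\hat w-Aw^\star\|_1$. Proofs are in Appendix D.

### 5.1 General Setting

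**Corollary 1.** *Grant Assumptions 1–4. Set $\alpha=1/(200\Lambda\sqrt r)$ and let $m$ satisfy both bounds in Theorem 1. Running the full-vocabulary variant and refitting the head gives exact unlearning, with expected classifier loss at most $0.01$ and capacity*
$$\Omega\left(\frac{\gamma p^2m}{a\Lambda r^{3/2}}\right).$$

This exceeds the rate in Theorem 4 of Wei et al. by a factor of $\sqrt n/q$. They measure error after applying the pseudoinverse of their learned topic matrix, whose norm they bound by $O(1/p)$, so our loss controls theirs up to that factor. Their method leaves the base model untouched and avoids a full refit of the head. Ours updates both, and both can be released.

### 5.2 Setting with Named Topics

Suppose now that the task identifies each $k\in\mathbb T$ by supplying its anchor $s_k$, together with a bound $q\le\min_{k\in\mathbb T}\pi_k$.

**Algorithm 3: Task-specific learning and unlearning.** Store $|S|$ and $N^S$, and update them by subtraction. On the current corpus $S'$, for each $k\in\mathbb T$, return a deterministically chosen maximizer $\hat A_k$ of $x_{s_k}$ over
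$$K_q=\{x\in\Delta_n:\ \|x-Q^{S'}y\|_1\le\xi\ \text{ for some $y$ with }\|y\|_\infty\le1/(\gamma pq)\}.$$

**Theorem 3** (Exact Unlearning on the Downstream Task). *Consider the models satisfying Assumptions 1 and 2 that have the supplied anchors and have $\pi_k\ge q$ on $\mathbb T$. Use the loss $\max_{k\in\mathbb T}\frac12\|\hat A_k-A_k\|_1$.*

*(a) If $m\ge C(n+\log(1/\alpha))/(\alpha\gamma p^2q)^2$, then Algorithm 3 performs exact utility-preserving unlearning with accuracy $\alpha$ and capacity $\alpha\gamma p^2qm/1600$.*

*(b) Under Assumption 4, take $\alpha=1/(200\Lambda\sqrt{|\mathbb T|})$ in (a) and fit a head on the returned columns. The expected classifier loss is at most $0.01$, and the capacity is $\Omega(\gamma p^2qm/(\Lambda\sqrt{|\mathbb T|}))$.*

*(c) Let $q\le1/6$, and let $r,n,p,\gamma,\epsilon,\delta,\alpha$ be as in Theorem 2. Already for $|\mathbb T|=1$, every utility-preserving $(\epsilon,\delta)$-unlearning pair with accuracy $\alpha$ has capacity $O(L^2e^\epsilon\alpha\gamma p^2qm)$.*

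## 6 Related Works

**Provable unlearning.** Wei et al. (2024) is the closest work, and we take the problem and the downstream assumptions from it. Unlearning by subtracting from additive statistics is due to Cao & Yang (2015); Tavory et al. (2026) give a recent instance. Huang & Canonne (2023) determine the capacity of methods based on differential privacy. For convex losses, Allouah et al. (2024) study dimension-free capacity. Regehr et al. (2026) correct that utility analysis and show that retraining is essentially optimal unless $\epsilon$ is large. These results do not cover the nonconvex problem of identifying topics.

Our impossibility proof deletes two datasets down to a common one. This strategy comes from robust estimation, and related arguments appear in Sekhari et al. (2021) and Regehr et al. (2026). The new ingredient is the pair of topic models.

**Learning separable topic models.** Provable learning from short documents with anchor words originates with Arora, Ge & Moitra (2012). We borrow their merging of rare words, and (1) is a form of their recovery identity. Arora et al. (2013) gave a faster learner, and Bittorf et al. (2012) find anchors by linear programming. Ke & Wang (2017) and Bing et al. (2018) study minimax sampling error without adversarial deletions.

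In blind source separation, Chan et al. (2008) showed that noiseless separable sources are the extreme points of the nonnegative part of their affine hull, and located them with linear programs. Our learner builds on this viewpoint. We add the relaxed polytope, the selection rule, and an error analysis that loses no factor of $r$.

## 7 Conclusion

For separable topic models with documents of constant length, the optimal deletion capacity is $\Theta(\alpha\gamma p^2m/(ar))$. Exact unlearning attains it, and approximate unlearning with $\epsilon\le1$ gains at most a constant factor.

Some limitations remain. We do not determine the optimal dependence on growing $L$ or large $\epsilon$. Our linear programs have a higher polynomial cost in $r$ than a Newton step. Definition 1 concerns released models only, and the saved index sets $F^+,V^+$ may depend on deleted documents; saving all of $N^S$ instead removes this dependence. Finally, matching retraining does not by itself protect the privacy of the retained data (Cohen et al., 2026).

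## References

- Y. Allouah, J. Kazdan, R. Guerraoui, S. Koyejo. The utility and complexity of in- and out-of-distribution machine unlearning. arXiv:2412.09119, 2024.
- S. Arora, R. Ge, Y. Halpern, D. Mimno, A. Moitra, D. Sontag, Y. Wu, M. Zhu. A practical algorithm for topic modeling with provable guarantees. ICML, 2013.
- S. Arora, R. Ge, A. Moitra. Learning topic models: going beyond SVD. FOCS, 2012.
- X. Bing, F. Bunea, M. Wegkamp. A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. arXiv:1805.06837, 2018.
- V. Bittorf, B. Recht, C. Ré, J. Tropp. Factoring nonnegative matrices with linear programs. NeurIPS, 2012.
- Y. Cao, J. Yang. Towards making systems forget with machine unlearning. IEEE S&P, 2015.
- T.-H. Chan, W.-K. Ma, C.-Y. Chi, Y. Wang. A convex analysis framework for blind separation of non-negative sources. IEEE Trans. Signal Processing 56(10):5120–5134, 2008.
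- A. Cohen, R. Kohen, K. Nissim, U. Stemmer. Protecting the undeleted in machine unlearning. arXiv:2602.16697, 2026.
- Y. Huang, C. Canonne. Tight bounds for machine unlearning via differential privacy. arXiv:2309.00886, 2023.
- Z. T. Ke, M. Wang. Using SVD for topic modeling. arXiv:1704.07016, 2017.
- M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.
- A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget: algorithms for machine unlearning. NeurIPS, 2021.
- A. Tavory, S. Gade, T. Sarig, N. Touitou, I. Guy. Exact unlearning via quantized sufficient statistics. arXiv:2610.07197, 2026.
- S. Wei, S. Malladi, S. Arora, A. Sanyal. Provable unlearning in topic modeling and downstream tasks. arXiv:2411.12600, 2024.

## A Proof of Lemma 1

By (O), each $x\in K$ can be written as $x=Az+v$ with $\|v\|_1\le p\zeta$. Let $z^+$ and $z^-$ be the positive and negative parts of $z$. Whenever $\mu_i\ge p$, the linear functional $g_i$ satisfies $|g_i(v)|\le\zeta$. The first two lemmas do not assume (I).

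**Lemma 2.** *Under (O), every such representation has $\|z^-\|_1\le\zeta$ and $\|z^+\|_1\le1+2\zeta$.*

*Proof.* From $0\le x_{s_k}=A_{s_kk}z_k+v_{s_k}$ we get $z_k^-\le|v_{s_k}|/p$. The anchors are distinct, so summing over $k$ gives $\|z^-\|_1\le\|v\|_1/p\le\zeta$. Summing all coordinates of $x$ gives $\sum_kz_k=1-\sum_iv_i\le1+\zeta$. Adding the two bounds proves the second claim. ∎

**Lemma 3.** *Assume (O) and $A_k\in K$. Let $i$ be a word with $\mu_i\ge p$ and $g_i(A_l)\le1/2$ for all $l\ne k$. Then any maximizer $x=Az+v$ of $x_i$ over $K$ satisfies $\|z-\mathbf e_k\|_1\le11\zeta$ and $\|x-A_k\|_1\le12\zeta$.*

*Proof.* Since $A_k\in K$, we have $g_i(A_k)\le1$. By Lemma 2,
$$1=g_i(x)\le z_k^++\tfrac12(1+2\zeta-z_k^+)+\zeta,$$
so $z_k\ge1-4\zeta$. Lemma 2 now shows that $|z_k-1|\le4\zeta$, that the other positive parts sum to at most $6\zeta$, and that the negative parts sum to at most $\zeta$. Finally, $\|x-A_k\|_1\le\|z-\mathbf e_k\|_1+\|v\|_1$. ∎

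*Proof of Lemma 1.* By (I), all anchors lie in $J$, and $g_i(A_l)\in[0,1]$ for all $i\in J$ and all $l$. Consequently, if Lemma 3 applies to a word $j$ and a topic $k$, then
$$|g_i(x^{(j)})-g_i(A_k)|\le\|z-\mathbf e_k\|_1+\zeta\le12\zeta\qquad\text{for all }i\in J.\tag{2}$$
In particular, (2) holds for $j=s_k$. For $i\in J$, let $k(i)$ be a topic maximizing $g_i(A_k)$. We establish three facts.

*(a) We have $g_i(A_{k(i)})\ge1-3\zeta$.* Indeed, Lemma 2 gives $1=g_i(x^{(i)})\le(1+2\zeta)g_i(A_{k(i)})+\zeta$.

*(b) We have $s_{k(i)}\preceq i$.* Put $k=k(i)$. For any $x=Az+v$ in $K$,
$$g_{s_k}(x)\le z_k^++\zeta,\qquad g_i(x)\ge(1-3\zeta)z_k^+-\|z^-\|_1-\zeta .$$
Hence $g_{s_k}(x)-g_i(x)\le3\zeta(1+2\zeta)+3\zeta\le7\zeta$.

*(c) If $i\preceq s_k$, then $g_i(A_l)\le31\zeta$ for all $l\ne k$, and $k(i)=k$.* Using (2) twice and $g_{s_k}(A_l)=0$,
$$g_i(A_l)\le g_i(x^{(s_l)})+12\zeta\le g_{s_k}(x^{(s_l)})+19\zeta\le31\zeta .$$
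Since $31\zeta<1-3\zeta$, fact (a) forces $k(i)=k$.

Every anchor $s_k$ is minimal: if $i\preceq s_k$, then $k(i)=k$ by (c), and so $s_k\preceq i$ by (b).

Now let $j$ be any minimal word, and put $k=k(j)$. By (b) and minimality, $j\preceq s_k$. Facts (a) and (c) then give $|g_j(A_l)-\mathbb 1[k=l]|\le31\zeta$ for all $l$. As $31\zeta\le1/2$, Lemma 3 applies to $j$ and $k$, and $\|x^{(j)}-A_k\|_1\le12\zeta$.

Finally, let $i$ and $j$ be minimal. By (2), $g_i(x^{(j)})\ge1-15\zeta>1/2$ if $k(i)=k(j)$, and $g_i(x^{(j)})\le43\zeta<1/2$ otherwise. Each topic has a minimal word, namely its anchor, so Step 5 keeps exactly one word per topic. ∎

## B From Vertex Recovery to the Proof of Theorem 1

### B.1 Preliminaries

Define the deterministic sets $F^\star=\{j:f_j\ge\phi/8\}$ and $V^\star=\{i:f_i\ge\theta/8\}$. In the full-vocabulary variant, take $V^\star=[n]$. Let $\Pi^\star$ merge the words outside $V^\star$.

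**Lemma 4.** *Under the hypotheses of Theorem 1, with probability at least $1-\alpha/2$,*
$$\|f^S-f\|_\infty\le\theta/16\qquad\text{and}\qquad\|\Pi^\star(Q^S_j-Q_j)\|_1\le\rho f_j\quad\text{for all }j\in F^\star.\tag{3}$$

*Proof.* The vector $f^S$ averages $m$ independent probability vectors with mean $f$, so $\mathbb E\|f^S-f\|_2^2\le1/m$. By Markov's inequality, the first bound fails with probability at most
$$\frac{256}{m\theta^2}=\frac{4096(ar)^2}{m\alpha^2p^2}\le\frac\alpha4 .$$

The norm in the second bound is the maximum of $u^\top(Q_j^S-Q_j)$ over sign vectors $u$ that are constant outside $V^\star$. Fix $u$ and $j\in F^\star$, and let $Z_d=u^\top G_d\mathbf e_j$. Then $|Z_d|\le(G_d\mathbf 1)_j\le1$, so $\mathbb EZ_d^2\le f_j$. Bernstein's inequality gives
$$\Pr\big[u^\top(Q^S_j-Q_j)>\rho f_j\big]\le\exp\Big(-\frac{m\rho^2f_j^2}{2f_j+4\rho f_j/3}\Big)\le\exp(-m\rho^2\phi/24).$$
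There are at most $|V^\star|2^{|V^\star|+1}\le4^{|V^\star|}$ pairs $(u,j)$. The union bound is thus at most $\alpha/4$ once
$$m\ge\frac{24}{\rho^2\phi}\Big(2|V^\star|+\frac4\alpha\Big).$$
We have $|V^\star|\le8/\theta$, or $|V^\star|=n$ in the full-vocabulary variant. In both cases the hypotheses on $m$ imply this inequality for large enough $C$. ∎

**Lemma 5.** *Assume (3). Let $S_f$ be spread, put $S'=S\setminus S_f$, and let $\Pi$ be the merging map of $S'$. Then:*

1. *$F(S')\subseteq F^\star$ and $V(S')\subseteq V^\star$.*
2. *Every anchor lies in $F(S')$, and $A_{ik}\le\alpha/4$ whenever $i\notin V(S')$.*
3. *For $j\in F(S')$, we have $\|\Pi(Q_j^{S'}-Q_j)\|_1\le7\rho f_j^{S'}$ and $\|\Pi(\bar Q^{S'}_j-\bar Q_j)\|_1\le\gamma\xi$.*

*Proof.* Write $f'=f^{S'}$.

(1) Since $|S'|\ge(1-\rho)m$, we have $f_i^S\ge(1-\rho)f_i'$. Hence $f_i\ge(1-\rho)f'_i-\theta/16$, which gives both inclusions.

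(2) Spreadness gives
$$f'_i\ge b_i^{S'}/m\ge(1-\rho)f_i^S-\rho\phi\ge(1-\rho)(f_i-\theta/16)-\theta/1500 .$$
So $f_i\ge\theta$ implies $f_i'\ge f_i/4$. Anchors have $f_{s_k}\ge p\pi_k\ge\phi$, and therefore lie in $F(S')$. A word outside $V(S')$ must have $f_i<\theta$, and then $A_{ik}\le f_i/\pi_k\le ar\theta\le\alpha/4$.

(3) Let $M=\max\{f_j^S,\phi\}$. Spreadness gives $f_j^S\le f_j'+\rho M$, and $j\in F(S')$ gives $\phi\le4f_j'$. It follows that $M\le4f'_j$ and $f_j\le f_j^S+\theta/16\le2f_j'$. Therefore
$$\Big\|Q_j^{S'}-\frac{N_j^{S'}}m\Big\|_1\le\rho f_j',\qquad\Big\|\frac{N_j^{S'}}m-Q_j^S\Big\|_1=\frac{b_j^{S_f}}m\le4\rho f_j',\qquad\|\Pi(Q_j^S-Q_j)\|_1\le2\rho f_j' .$$
The last inequality uses (3) and part 1: $\Pi$ merges at least the words that $\Pi^\star$ does, and merging never increases the $\ell_1$ norm. Summing gives the first claim.

For nonzero vectors $x$ and $x'$,
$$\Big\|\frac{x}{\|x\|_1}-\frac{x'}{\|x'\|_1}\Big\|_1\le\frac{2\|x-x'\|_1}{\|x\|_1}.$$
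The normalized columns thus differ by at most $14\rho\le\alpha\gamma p/400=\gamma\xi$. ∎

### B.2 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Assume (3), fix any spread $S_f$, and run Algorithm 1 on $S'=S\setminus S_f$. No anchor is merged, so $\Pi A$ is a $p$-separable topic matrix. By Lemma 5,
$$\Big\|\sum_{j\in F(S')}y_j\,\Pi(\bar Q_j^{S'}-\bar Q_j)\Big\|_1\le\xi\qquad\text{whenever }\|y\|_1\le1/\gamma .$$
Each $\Pi\bar Q_j$ lies in the span of $\Pi A$. Every point of $K$ is therefore within $2\xi=p\zeta$ of that span, which is (O). Taking the coefficients in (1) shows that $\Pi A_k\in K$, which is (I).

Lemma 1 gives $\|x^{(j_k)}-\Pi A_k\|_1\le12\zeta$. This proves the claim about $h_{\rm TV}$, and bounds the error of each unmerged entry by $12\zeta$. For a merged word $i$, the estimate $\hat A_{ik}$ is within $12\zeta$ of the average of $A_k$ over the merged words. This average and $A_{ik}$ both lie in $[0,\alpha/4]$, so the error is at most $12\zeta+\alpha/4\le\alpha/2$.

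For $\hat R$, let $Y_k=(AW)_{j_k}/\mu_{j_k}$. By Lemma 1, $Y_k\in[0,1]$ and $|Y_k-W_k|\le31\zeta$. Hence
$$\Big|\frac{Q_{j_kj_l}}{\mu_{j_k}\mu_{j_l}}-R_{kl}\Big|=\big|\mathbb E[Y_kY_l-W_kW_l]\big|\le62\zeta .$$
Part 3 of Lemma 5 implies $f^{S'}_{j_k}\le f_{j_k}/(1-7\rho)$, and so $|Q^{S'}_{j_kj_l}-Q_{j_kj_l}|\le8\rho f_{j_k}$. Also $f_{j_k}\le\max_lA_{j_kl}\le\mu_{j_k}$ and $\mu_{j_l}\ge p$. Thus $|\hat R_{kl}-R_{kl}|\le62\zeta+8\rho/p\le\alpha/2$. ∎

*Proof of Theorem 1.* For any corpus and any $S_f$ with $|S_f|\le|S|/2$, we have $f_i^{S'}\le2f_i^S$. Hence $F(S')\subseteq F^+$ and $V(S')\subseteq V^+$, so Algorithm 2 finds both sets correctly.

For $j\in F(S')$, the unmerged entries of $N_j^{S'}$ are among the updated counts. The merged entry is $b_j^{S'}$ minus their sum. Algorithm 2 therefore performs the same deterministic computation as $\mathcal A_{\rm base}(S')$. The same holds for the corpus $S'$ with an empty request, so unlearning is exact.

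Every forget set of size at most $m_U=\rho\phi m$ is spread. The loss is always at most $1$, so Proposition 1 bounds its expected maximum by $\alpha/2+\alpha/2$.

Finally, $|F^+|\le8/\phi$ and $|V^+|\le8/\theta$, or $|V^+|=n$ in the full-vocabulary variant. This gives the storage bounds. Each deleted document touches $O(L^2)$ counts. The remaining work consists of at most $4/\phi$ linear programs with $O(|V^+|)$ variables and constraints, followed by $O(\phi^{-3})$ comparisons. The counts have $O(\log m)$ bits and the word identifiers have $O(\log n)$ bits. ∎

## C Proof of Theorem 2

### C.1 The Hard Instances

We use the words $1,\dots,r$ and two further words $u$ and $v$. Put $p'=5p/4\le1/4$ and $\beta=\sqrt{5\gamma}\le1$. Define
$$A^0_k=p'\mathbf e_k+\tfrac12\mathbf e_u+(\tfrac12-p')\mathbf e_v\ \ (k=1,2),\qquad A_3^0=p'\mathbf e_3+(1-p')\mathbf e_v,\qquad A^0_k=\mathbf e_k\ \ (k\ge4).$$
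For $t\in[0,1/4]$, let
$$A_1^t=\frac{A_1^0-t\mathbf e_v}{1-t},\qquad A_2^t=\frac{A_2^0+t\mathbf e_v}{1+t},\qquad A_k^t=A_k^0\ \ (k\ge3).$$
These are probability vectors. Word $k$ is an anchor of topic $k$, with probability at least $p'/(1+t)\ge p$.

Fix positive weights $\omega,\nu_3,\dots,\nu_r$ that sum to one and satisfy $\nu_3\ge\omega/3$. Under $\mathcal D^t$, we set $W=\mathbf e_k$ with probability $\nu_k$ for each $k\ge3$. With the remaining probability $\omega$, we draw a uniform sign $\sigma$ and set
$$W=W^t_\sigma=\tfrac13\big((1-t)(1+\sigma\beta),\ (1+t)(1-\sigma\beta),\ 1+2t\sigma\beta,\ 0,\dots,0\big)\in\Delta_r .$$
Thus $\pi_1=\omega(1-t)/3$, $\pi_2=\omega(1+t)/3$, $\pi_3=\omega/3+\nu_3$, and $\pi_k=\nu_k$ for $k\ge4$.

**Lemma 6.** *Each $\mathcal D^t$ satisfies Assumption 2.*

*Proof.* By duality, it suffices to show that $\|\bar Rx\|_\infty\le1$ implies $\|x\|_\infty\le5/\beta^2=1/\gamma$. Recall that $(\bar Rx)_k=\mathbb E[W_k\langle W,x\rangle]/\pi_k$. For $k\ge4$ this equals $x_k$, so $|x_k|\le1$.

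Write $\langle W_\sigma^t,x\rangle=c_0+\sigma\beta c_1$, where
$$3c_0=(1-t)x_1+(1+t)x_2+x_3,\qquad3c_1=(1-t)x_1-(1+t)x_2+2tx_3 .$$
The first two coordinates of $\bar Rx$ are $c_0\pm\beta^2c_1$, so $|c_0|+\beta^2|c_1|\le1$. The third coordinate is
$$\frac{(\omega/3)(c_0+2t\beta^2c_1)+\nu_3x_3}{\omega/3+\nu_3}.$$
Hence $\nu_3|x_3|\le\nu_3+2\omega/3$, and $|x_3|\le3$. Finally,
$$2(1-t)x_1=3(c_0+c_1)-(1+2t)x_3,\qquad2(1+t)x_2=3(c_0-c_1)-(1-2t)x_3 .$$
So $|x_1|$ and $|x_2|$ are at most $(3/\beta^2+9/2)/(3/2)\le5/\beta^2$. ∎

**Lemma 7.** *The document distributions of $(A^0,\mathcal D^0)$ and $(A^t,\mathcal D^t)$ are within total variation distance $\eta:=6L^2\omega t\gamma p^2$.*

*Proof.* Documents with $W=\mathbf e_k$, $k\ge3$, have the same law for all $t$. For the others, substitution gives
$$X_\sigma^t:=A^tW_\sigma^t=\tfrac13(A_1^0+A_2^0+A_3^0)+\sigma\kappa\big(\mathbf e_1-\mathbf e_2+2t(\mathbf e_3-\mathbf e_v)\big),\qquad\kappa=\frac{\beta p'}3 .$$
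Note that $\kappa^2=\frac{125}{144}\gamma p^2\le\gamma p^2$ and $\|X_+^t-X_-^t\|_1\le6\kappa$.

These documents have law $P_t=\frac12\sum_\sigma(X_\sigma^t)^{\otimes L}$. The derivative $\partial_tP_t$ is a sum of $L$ terms. Up to the order of the tensor factors, each term equals
$$\kappa(\mathbf e_3-\mathbf e_v)\otimes\big[(X_+^t)^{\otimes(L-1)}-(X_-^t)^{\otimes(L-1)}\big].$$
By telescoping, the bracket has $\ell_1$ norm at most $6\kappa(L-1)$. Hence $\|\partial_tP_t\|_1\le12L^2\kappa^2$. Integrating over $[0,t]$ and multiplying by $\omega/2$ proves the claim. ∎

### C.2 From Two Instances to the Capacity Bound

Fix $t=8e^\epsilon\alpha\le1/4$ and $\Delta=t/2$. Let $h_0$ and $h_t$ denote the losses under the two models.

**Lemma 8.** *Suppose that $h_0(Y)+h_t(Y)\ge\Delta$ for every output $Y$, and that $\delta\le0.1$. Then any pair satisfying Definition 1 on both models has $m_U<10\eta m$.*

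*Proof.* Suppose $m_U\ge10\eta m$. Couple the corpora $S^0$ and $S^t$ document by document, so that each position differs with probability at most $\eta$. In each corpus, let the forget set consist of the documents at the differing positions. Both deletions leave the same corpus $S'$.

By Markov's inequality, the forget sets have size at most $m_U$ with probability at least $0.9$. So with probability at least $0.7$, this holds and condition 1 of Definition 1 holds for both corpora. Fix such a pair of corpora.

Let $Y_0$ and $Y_t$ be the two unlearned models, and let $Y=\mathcal U(\emptyset,\mathcal A(S'),T(S'))$. For $i\in\{0,t\}$, integrating tail probabilities over $[0,\Delta]$ gives
$$\mathbb E\min\{h_i(Y),\Delta\}\le e^\epsilon\,\mathbb Eh_i(Y_i)+\delta\Delta .$$
The two truncated losses sum to at least $\Delta$. Hence $0.8\Delta\le e^\epsilon\,\mathbb E[h_0(Y_0)+h_t(Y_t)]$.

Averaging over the corpora and applying condition 2 gives $0.56\Delta\le2e^\epsilon\alpha=0.5\Delta$, a contradiction. ∎

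*Proof of Theorem 2.* Take $\nu_3=\dots=\nu_r=\nu$ and $\omega=9\nu/a$, where $\nu=1/(r-2+9/a)$. Since $a\ge3$, we have $\nu\ge\omega/3$. In both models, every topic probability lies in $[9\nu/(4a),2\nu]$, so the imbalance is at most $a$. By Lemma 6, both models belong to $\mathcal M$. Moreover, $\omega\le27/(ar)$.

The largest entry in row $u$ is $1/2$ for $A^0$, and is $1/(2(1-t))\ge1/2+\Delta$ for $A^t$. This quantity is invariant under column permutations and is $1$-Lipschitz in the entrywise norm. Hence $h_0+h_t\ge\Delta$, and Lemma 8 gives
$$m_U<480L^2e^\epsilon\alpha\gamma p^2\,\omega m.\tag{4}$$
Substituting $\omega\le27/(ar)$ completes the proof. ∎

## D Downstream Task Proofs

The stability step in the next lemma is standard, and is also used by Wei et al.

**Lemma 9.** *Grant Assumption 4. Let $\mathbb T\subseteq I\subseteq[r]$, and suppose probability vectors $\hat A_k$ satisfy $\|\hat A_k-A_k\|_1\le s$ for $k\in I$. Let $\hat w$ be the optimal head supported on $I$. Then $\|\hat A\hat w-Aw^\star\|_1\le\Lambda\sqrt{|I|}\,s$.*

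*Proof.* Complete $\hat A$ with the true columns outside $I$, which does not affect the restricted objective. Since $\nabla\ell(w^\star;A)=0$, strong convexity on $\mathbb R^I$ gives
$$\lambda\|\hat w-w^\star\|_2\le\|\nabla\ell(w^\star;\hat A)\|_2\le L_\infty s .$$
Therefore
$$\|\hat A\hat w-Aw^\star\|_1\le\|\hat w-w^\star\|_1+s\|w^\star\|_1\le\sqrt{|I|}\,(L_\infty/\lambda+B)\,s.\qquad∎$$

*Proof of Corollary 1.* The refitted head is a deterministic function of $\hat A$, so unlearning remains exact. Relabelling the topics does not change $\hat A\hat w$. Lemma 9 with $I=[r]$ bounds the classifier loss by $2\Lambda\sqrt r\,h_{\rm TV}(\hat A)$. By Theorem 1, the expected maximum of this quantity is at most $2\Lambda\sqrt r\,\alpha=0.01$. ∎

*Proof of Theorem 3.* (a) Subtraction recovers $N^{S'}$, so unlearning is exact. For utility, put $\eta'=\gamma pq\xi=\alpha\gamma p^2q/400$ and
$$\|M\|_\square=\max_{\|y\|_\infty\le1}\|My\|_1=\max_{u,y\in\{\pm1\}^n}u^\top My .$$
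Since $|u^\top G_dy|\le1$, Hoeffding's inequality and a union bound give
$$\Pr\big[\|Q^S-Q\|_\square>\eta'/2\big]\le4^ne^{-m\eta'^2/8}\le\alpha/2 .$$
The matrix $Q^S$ is a convex combination of $Q^{S'}$ and $Q^{S_f}$, with weight $|S_f|/m$ on the latter. Hence $\|Q^{S'}-Q^S\|_\square\le2|S_f|/m\le\eta'/2$ for every permitted forget set.

Outside the failure event, we conclude that $\|(Q^{S'}-Q)y\|_1\le\xi$ whenever $\|y\|_\infty\le1/(\gamma pq)$. As $Qy$ lies in the span of $A$, the polytope $K_q$ satisfies (O).

Fix $k\in\mathbb T$. Let $y$ be supported on the $r$ anchors, with
$$y_{s_l}=\frac{(R^{-1})_{lk}}{A_{s_ll}}=\frac{(\bar R^{-1})_{lk}}{\pi_kA_{s_ll}} .$$
Then $\|y\|_\infty\le1/(\gamma pq)$ and $Qy=ARR^{-1}\mathbf e_k=A_k$. Thus $A_k\in K_q$, and Lemma 3 with $i=s_k$ gives $\|\hat A_k-A_k\|_1\le12\zeta$.

On the failure event the loss is at most $1$, where default columns are returned if $K_q$ is empty. The expected maximum loss is at most $6\zeta+\alpha/2\le\alpha$.

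(b) Combine part (a) with Lemma 9, taking $I=\mathbb T$.

(c) Use the instances of Appendix C with $\mathbb T=\{1\}$ and $\omega=4q$. Since $q\le1/6$, we have $1-\omega>\omega/3$, so admissible weights $\nu_k$ exist. In both models, word $1$ is an anchor of topic $1$, and $\pi_1\ge q$. The two versions of topic $1$ differ by at least $\Delta$ at word $u$, so they are at total variation distance at least $\Delta$. Lemma 8 applies, and (4) with $\omega=4q$ gives the bound. ∎

**Remark** (Other condition numbers). The proof of (a) uses only $|(\bar R^{-1})_{lk}|\le1/\gamma$. This also holds if $\gamma$ is a lower bound on the smallest singular value of $R$ or of $\bar R$. Under Assumption 3, taking $q=1/(ar)$ makes $K_q$ satisfy both (O) and (I). Lemma 1 with $F=[n]$ then recovers all topics without supplied anchors. The capacity $\Omega(\alpha\gamma p^2m/(ar))$ therefore holds under these readings of $\gamma$ too, with the corpus size and storage of Theorem 3.
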